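# The Propagation Complexity of Non-convex Finite-Sum Problems under High-Order Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic trust-region and cubic regularization methods access a finite sum through function values, gradients and Hessian-vector products. We determine how many such calls are needed to find an $\epsilon$-stationary point when the $n$ components on $\mathbb R^d$ have $L$-Lipschitz $p$-th derivatives and the initial gap is $\Delta$. For every $p\ge4$, and parameters bounded by any fixed polynomial in $d$, the answer is
$$n\,d^{p-1}+n^{1-\frac1{2p}}\,d^{\frac{p-1}2}\,\Delta L^{\frac1p}\epsilon^{-\frac{p+1}p}$$
up to a factor $d^{o(1)}$. With function values alone, the answer is $d$ times larger. The upper bound is attained by a stochastic trust-region method that has a fixed sample size and refreshes each order of its model on a separate schedule. The lower bound holds for all randomized algorithms, even if they may evaluate arbitrary linear functionals of the components. To our knowledge, both bounds are new already for $n=1$.

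## I. Introduction

We study the problem
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
whose components are smooth and possibly non-convex. Trust-region (TR) methods [2] and adaptive regularization using cubics (ARC) [3] are the standard second-order methods for (1). Liu *et al.* [1] analyzed versions in which the function, gradient and Hessian are all sub-sampled. They measured cost in *propagations*: a value, a gradient or a Hessian-vector product of one component costs a constant number of these.

Under a Lipschitz Hessian, the optimal iteration count has order $\epsilon^{-3/2}$. Many losses, including the sigmoid models in [1], have derivatives of every order. If the $p$-th derivative is $L$-Lipschitz, tensor methods need only $\mathcal O(T_\epsilon)$ iterations [4], where
$$T_\epsilon=\Delta L^{1/p}\epsilon^{-(p+1)/p},$$
and this is optimal [5]. However, these methods use a tensor with about $d^p$ entries, whereas a propagation returns at most $d$ numbers. Forming the tensors by finite differences costs $nd^{p-1}T_\epsilon$ propagations. We ask how much of this cost is necessary.

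We answer the question for every $p\ge4$. Our contributions are as follows.

- **Upper bound.** We give a stochastic TR method that uses $\tilde{\mathcal O}(nd^{p-1}+n^{1-1/(2p)}d^{(p-1)/2}T_\epsilon)$ component gradients (Theorem 1). This halves the exponent of $d$ in the $\epsilon$-dependent term. The method tolerates small oracle errors, and its output also satisfies a curvature condition.
- **Lower bound.** No randomized algorithm improves this count by a factor $d^{\delta}$, for any $\delta>0$ (Theorem 2). In particular, Hessian-vector products do not improve the exponents, and sub-sampling saves a factor $n^{1/(2p)}$ and no more.
- **Other oracles.** The same two theorems give the optimal exponents for function values. For full Hessians at unit cost, they leave a gap of $d^{1/p}$.

**TABLE I.** The number of calls is $nd^{p-j}+n^{1-1/(2p)}d^{a}T_\epsilon$, up to $d^{o(1)}$, for $p\ge4$.

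| Oracle | Exponent $a$: upper bound | Exponent $a$: lower bound |
|---|---|---|
| Function values ($j=0$) | $(p+1)/2$ | $(p+1)/2$ |
| Values, gradients, Hessian-vector products ($j=1$) | $(p-1)/2$ | $(p-1)/2$ |
| Values, gradients, full Hessians ($j=2$) | $(p-3)/2+1/p$ | $(p-3)/2$ |

The results count oracle calls, not arithmetic or memory. The function class is that of [4], [5], [11], in which only the $p$-th derivative has a prescribed Lipschitz constant. Our hard instances have large derivatives of lower order.

Section II reviews related works, and Section III states the assumptions. Section IV presents the method and the lower bound. Section V treats sub-sampling, and Section VI concludes. Appendix A proves the theorems, and Appendix B proves the lemmas.

## II. Related Works

Sub-sampled TR and ARC methods were developed in [6], [7], [1]. Recursive variance reduction is due to Nguyen *et al.* [8] and Fang *et al.* [9]. Zhou *et al.* [10] used Taylor expansions as control variates. Our gradient estimator combines these two ideas. For oracles that return complete $p$-th derivatives, Emmenegger *et al.* [11] gave lower bounds, and Wu *et al.* [12] established the tight dependence $n^{1-1/(2p)}$. That model does not charge for the size of a tensor.

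The cost of replacing derivatives by finite differences was studied by Cartis *et al.* [13]. For $n=1$ and $p=2$, the lazy Hessians of Doikov *et al.* [14] reduce the dimension factor from $d$ to $d^{1/2}$. Adil *et al.* [16] reached $d^{1/3}$ and asked for tight dimension-dependent lower bounds. Lower bounds for the associated gradient–Hessian trade-off appear in [17].

For general $p$, Doikov and Grapiglia [15] reuse the top tensor and need $\mathcal O(d^{1/p}T_\epsilon)$ calls of order $p-1$. Simulating these calls with gradients gives $d^{p-2+1/p}T_\epsilon$. Our method applies such lazy updates at every order. Zhou *et al.* [18] also ask how much high-order smoothness helps under low-order access, and study it through trapping algorithms. Dimension-free lower bounds such as [19] concern classes with a prescribed gradient Lipschitz constant.

Our lower bound draws on several earlier ideas:

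- hidden paths in continuous local search [20];
- random Fourier features [21];
- Gaussian masking against adaptive linear measurements [22], [23];
- spreading a weak signal over all components [12];
- triangular penalties, as in the Chebyshev–Rosenbrock function [24].

## III. Preliminary

We write $[n]=\{1,\dots,n\}$. For a vector, $\|\cdot\|$ is the Euclidean norm. For a tensor, it is the injective norm, that is, the maximum over unit vectors in all slots. Algorithms start at $x_0=0$, and $d\ge2$. Constants may depend on $p$.

**Assumption 1** (Lipschitz continuous). For all $i,x,y$, we have $\|\nabla^pf_i(x)-\nabla^pf_i(y)\|\le L\|x-y\|$.

**Assumption 2** (Bound). $f(0)-\inf f\le\Delta$.

**Assumption 3** (Approximation). For $l\in\{0,1,2\}$, a call for $\nabla^lf_i(x)$ has error at most $\epsilon r^{1-l}(nd)^{-c}$. Here $r$ is the radius defined in (3), and $c=c(p)$ is a sufficiently large constant.

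Only the upper bound uses Assumption 3. The lower bound holds for exact oracles.

**Definition 1.** A point $x$ is *$\epsilon$-stationary* if $\|\nabla f(x)\|\le\epsilon$. It is *$(\epsilon,\epsilon_H)$-optimal* if, in addition, $\lambda_{\min}(\nabla^2f(x))\ge-\epsilon_H$.

The following standard fact converts low-order calls into high-order derivatives.

**Lemma 1.** Let $0\le j\le k\le p$, and let $\nabla^ke$ be $L'$-Lipschitz within distance $k\tau$ of $x$. Suppose $\nabla^je$ is known with error at most $\xi$ at the $\mathcal O(d^{k-j})$ points $x+\tau a$, where $a\in\mathbb N^d$ and $|a|_1\le k-j$. Then each $\nabla^le(x)$, $j\le l\le k$, can be computed with error at most $d^{\mathcal O(1)}\tau^{j-l}(L'\tau^{k+1-j}+\xi)$.

## IV. Optimal Complexity for the Non-convex Problem

### A. Multilevel stochastic trust-region method

The method keeps a polynomial $\mathcal M_i$ of degree at most $p$ for each component. Let $e_i=f_i-\mathcal M_i$, and let $\mathcal M$ and $e$ be the averages over $i$. Derivatives of higher order cost more to compute, so they are refreshed less often.

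Let $j\in\{0,1,2\}$ be the order of the oracle, and set $j'=\max\{j,1\}$ and $n_0=\lceil\sqrt n\rceil$. Define the periods and error levels
$$P_k=d^{\max\{k-j',0\}}\quad(1\le k\le p),\qquad E_{p+1}=L,\qquad E_k=2n_0P_krE_{k+1}\quad(2\le k\le p).\tag{2}$$
We choose the radius so that $E_2r=\epsilon/32$, that is,
$$r=\Big(\frac{\epsilon}{32L\prod_{k=2}^p2n_0P_k}\Big)^{1/p}.\tag{3}$$
For a failure probability $\delta_0\in(0,1)$, put
$$\eta=\frac{E_2r}{2n_0+1},\qquad T=\Big\lfloor\frac{8\Delta}{\epsilon r}\Big\rfloor+1,\qquad|\mathcal S|=\Big\lceil8n_0\log\frac{2T}{\delta_0}\Big\rceil.$$
A *refresh of order $k$ at $x$* adds to each $\mathcal M_i$ a polynomial of degree at most $k$ such that afterwards
$$\|\nabla e_i(x)\|\le\eta,\qquad\|\nabla^le_i(x)\|\le E_l/2\quad(2\le l\le k).\tag{4}$$

> **Algorithm 1: Multilevel stochastic TR**
>
> Start with $x_0=0$ and $\mathcal M_i=0$. For $t=0,\dots,T-1$:
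>
> 1. If $n_0$ divides $t$, take the largest $k\le p$ such that $P_k$ divides $t/n_0$. Perform a refresh of order $k$ at $x_t$, and set $v_t=0$.
> 2. Let $m_t(s)=\mathcal M(x_t+s)+\langle v_t,s\rangle+\frac{\epsilon}{4r}\|s\|^2$. Find $s_t$ with $\|s_t\|\le r$ and $m_t(s_t)\le m_t(0)$ such that either $\|s_t\|=r$, or $\nabla m_t(s_t)=0$ and $\nabla^2m_t(s_t)\succeq0$.
> 3. Set $x_{t+1}=x_t+s_t$. If $\|s_t\|<r$, return $x_{t+1}$.
> 4. Draw a sample $\mathcal S$ uniformly with replacement. With $g_i$ an approximation of $\nabla e_i$ within $\eta$, set
> $$v_{t+1}=v_t+\frac1{|\mathcal S|}\sum_{i\in\mathcal S}\big(g_i(x_{t+1})-g_i(x_t)\big).$$

Step 2 makes no oracle calls, and any minimizer of $m_t$ over the ball meets its conditions.

**Theorem 1.** Let $p\ge2$, and suppose Assumptions 1–3 hold. With probability at least $1-\delta_0$, Algorithm 1 returns an $(\epsilon,\epsilon/r)$-optimal point after
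$$\mathcal O\Big(nd^{p-j}+n^{1-\frac1{2p}}d^{a_j}\,T_\epsilon\log\frac{2T}{\delta_0}\Big)$$
calls of order at most $j$, where $a_0=\frac{p+1}2$, $a_1=\frac{p-1}2$ and $a_2=\frac{p-3}2+\frac1p$.

The tolerance $\epsilon/r$ scales as $\epsilon^{(p-1)/p}$. For $p\ge3$ and small $\epsilon$, it is stricter than the usual $\sqrt\epsilon$.

### B. Lower bound for all algorithms

A *measurement* is the value of one linear functional of one component. The component and the functional may be chosen adaptively and at random. A function value is one measurement, a gradient or Hessian-vector product is $d$ measurements, and a Hessian is at most $d^2$.

**Theorem 2.** Fix $p\ge4$, $\alpha\ge1$ and $\delta>0$. Let $d\ge d_0(p,\alpha,\delta)$ and $n,T_\epsilon\le d^\alpha$. Consider a randomized algorithm that makes at most
$$d^{-\delta}\Big(nd^p+n^{1-\frac1{2p}}d^{\frac{p+1}2}T_\epsilon\Big)$$
measurements. There is an instance of (1), satisfying Assumptions 1 and 2, on which its output is $\epsilon$-stationary with probability at most $1/10$.

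Dividing this count by $d^j$ gives the last column of Table I.

**Corollary 1.** In the setting of Theorem 2, the optimal number of propagations is $nd^{p-1}+n^{1-1/(2p)}d^{(p-1)/2}T_\epsilon$, up to a factor $d^{o(1)}$. The optimal number of function values is $d$ times this quantity, up to the same factor.

Some restriction on $p$ is necessary, because [16] beats the factor $d^{(p-1)/2}$ when $p=2$.

The proof has three parts. First, we place random bit strings at the leaves of a tree, and build a function whose stationary points reveal the XOR of all these strings. Second, we store the tree in tensors covered by Gaussian noise, so that each leaf costs almost $d$ measurements. Third, a stiff penalty carries out the nonlinear operations needed to read the tensors. This penalty is a polynomial of degree four, so it contributes nothing to $L$ when $p\ge4$.

## V. Sub-sampling for Finite-Sum Minimization

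The refresh schedule controls every residual deterministically.

**Lemma 2.** Under Assumptions 1 and 3, a refresh of order $k$ in Algorithm 1 takes $\mathcal O(nd^{k-j})$ calls, and one evaluation of $g_i$ takes $\mathcal O(d^{j'-j})$ calls. In iteration $t$, we have $\|\nabla^ke_i\|\le E_k$ on the segment $[x_t,x_{t+1}]$, for all $i$ and $2\le k\le p$.

Hence the sampled differences in Step 4 are small, even when the components have large curvature. This is why a fixed sample size suffices.

**Lemma 3.** With probability at least $1-\delta_0$, the vector used in Step 2 satisfies $\|v_t-\nabla e(x_t)\|\le2E_2r$ in every iteration.

## VI. Conclusion

For every smoothness order $p\ge4$, we have determined the exponents of $n$, $d$ and $\epsilon$ in the number of propagations, or of function values, needed to find a stationary point. Lazy refreshes at all orders, combined with a sub-sampled gradient correction, are optimal. This work does not settle the factor $d^{1/p}$ for full Hessians, the $d^{o(1)}$ loss, or the effect of additional bounds on lower-order derivatives.

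## Appendix A. Proofs

### A. Proof for the stochastic trust-region method

**Proof of Theorem 1.** Assume the event of Lemma 3. By Lemma 2, on $[x_t,x_{t+1}]$ we have
$$\|\nabla f-\nabla\mathcal M-v_t\|\le3E_2r\le\epsilon/8,\qquad\|\nabla^2f-\nabla^2\mathcal M\|\le\epsilon/(32r).$$

If $\|s_t\|=r$, then $f(x_{t+1})-f(x_t)\le-\epsilon r/4+\epsilon r/8$. Thus at most $T-1$ iterations are of this kind.

If $\|s_t\|<r$, Step 2 gives $\|\nabla\mathcal M(x_{t+1})+v_t\|\le\epsilon/2$ and $\nabla^2\mathcal M(x_{t+1})\succeq-\frac\epsilon{2r}I$. Hence $x_{t+1}$ is $(\epsilon,\epsilon/r)$-optimal.

There are at most $1+(T-1)/(n_0P_k)$ refreshes of order $k$. Each has $k\ge j'$, so $d^{k-j}/P_k=d^{j'-j}$. The total cost is therefore $\mathcal O(nd^{p-j}+d^{j'-j}|\mathcal S|(T-1))$. By (3),
$$T-1=\mathcal O\Big(n^{\frac{p-1}{2p}}d^{\frac{(p-j')(p-j'+1)}{2p}}T_\epsilon\Big),$$
which gives the stated exponents. ∎

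### B. Proof for the lower bound

The notation below is independent of Algorithm 1.

**Parameters.** Put $q=\lceil2\alpha\rceil+p$, and $\kappa_t=100\cdot4^{q+1-t}$ for $t\in[q+1]$. Fix a large integer $b\ge\kappa_1+5$, and let $m$ be the largest even integer with $m^{b+\kappa_1+4}\le d$. Set
$$K=m^b,\qquad D_t=Km^{\kappa_t},\qquad\mu_t=m^{1-\kappa_t/2},\qquad\beta=\sqrt K\,m^{15},\qquad\rho=2m^2.$$
For large $d$, we have $d\le Km^{\kappa_1+5}\le K^2$. All asymptotics refer to $d\to\infty$. Exponents written as $m^{\mathcal O(1)}$ depend only on $p$ and $\alpha$, and **not on $b$**. Other constants may depend on $b$.

**Tree and secrets.** Take a complete $m$-ary tree with leaves at level $0$ and root at level $h$, where $1\le h\le qb$ is chosen later. A node $\nu$ at level $\ell$ is a list of digits $(c_h,\dots,c_{\ell+1})$. Its children are $\nu c$, $c\in[m]$.

Leaves receive independent uniform strings $\sigma_\nu\in\{0,1\}^K$. The string of any other node is the XOR of the strings of its children. Define
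$$a_\nu=\frac{m}{\sqrt K}\sigma_\nu,\qquad\bar a=\frac m{2\sqrt K}\mathbf 1,\qquad k_{\nu,c}=\sum_{c'\le c}a_{\nu c'},\qquad\psi_{\nu,c}(z)=e^{-\|z-k_{\nu,c}\|^2/2}.$$
The *keys* $k_{\nu,c}$ have norm at most $\rho/2$, and $k_{\nu,0}=0$. Let $\Lambda$ apply $z\mapsto\frac m{\sqrt K}\sin^2\frac{\pi\sqrt Kz}{2m}$ to each coordinate. This map is $\frac\pi2$-Lipschitz and computes parities:
$$\Lambda(a_\nu)=a_\nu,\qquad\Lambda(k_{\nu,m})=a_\nu.\tag{5}$$

**Features.** Group $g\ge1$ consists of the levels in $((g-1)b,gb]$. Consider a node at level $\ell$, and let $g=\lceil\ell/b\rceil$. Its digits in group $g$ form its *label* $\iota(\nu)$, and its digits in higher groups form its *address*. At most $K$ nodes of a level share an address, and these nodes have distinct labels. Let $\mathbf e_\nu$ be the tensor product, over the higher groups, of the standard basis vectors indexed by the digits in each group. Each factor has dimension at most $K$.

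For each level $\ell\ge1$, put $J=g+1$ and split $[K]$ into $J$ blocks of sizes $K_t\ge K/(2J)$. For $t\in[J]$ and $a\in[D_t]$, let $\omega_{t,a}\in\mathbb R^K$ be standard Gaussian on block $t$ and zero elsewhere. For each label $\iota$, let $\vartheta_{t,a,\iota}$ be a uniform phase. All these choices are independent. Define the unit vectors
$$\varphi_{t,\iota}(z)=D_t^{-1/2}\big(e^{\mathrm i(\langle\omega_{t,a},z\rangle+\vartheta_{t,a,\iota})}\big)_{a\in[D_t]}\in\mathbb C^{D_t}=\mathbb R^{2D_t}.$$
All inner products and tensor products are real. The algorithm may know the features.

**Tables.** Let $X$ be the collection of tensors
$$X^0=\sum_{\text{leaves }\nu}\mathbf e_\nu\otimes(a_\nu-\bar a),\qquad X^{\ell,c}=\sum_{\nu\text{ at level }\ell}\mathbf e_\nu\otimes\bigotimes_{t=1}^J\varphi_{t,\iota(\nu)}(k_{\nu,c}),$$
for $\ell\in[h]$ and $c\in[m]$. Component $i$ holds the tables $\mathcal T_i=X+\sqrt n\,W_i/\beta$, where the $W_i$ have independent standard Gaussian entries. Their average is $\mathcal T=X+W/\beta$, and $W$ is again standard Gaussian.

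**Gates.** Fix the following smooth functions on $\mathbb R$. The first three take values in $[0,1]$.

- $\chi_1$ equals $1$ on $[-1,1]$ and is supported in $(-4,4)$. We write $\chi(z)=\chi_1(\|z\|^2/\rho^2)$.
- $\gamma$ equals $1$ on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$.
- $\theta$ is nondecreasing, equals $0$ up to $-\frac14$, and equals $1$ from $\frac14$ on.
- $\varpi\ge0$ has compact support, $|\varpi'|\le4$, and $\varpi(t)=4t+29$ on $[-7,4]$.

Define a partition of unity by $\pi_0(s)=1-\theta(s-1)$, $\pi_m(s)=\theta(s-m)$, and $\pi_c(s)=\theta(s-c)-\theta(s-c-1)$ for $0<c<m$. Put $w_c(s)=m\varpi(s/m)\pi_c(s)$.

**The base function.** Its argument $u$ consists of $z_0\in\mathbb R^K$ at level $0$, and of a clock $s_\ell\in\mathbb R$ and registers $z^0_\ell,z^1_\ell\in\mathbb R^K$ at each level $\ell\ge1$. Superscripts of registers are read modulo $2$. The *outputs* of the levels are
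$$o_0=\chi(z_0)\Lambda(z_0),\qquad o_\ell=\big(\theta(s_\ell-m-1)-\theta(s_\ell-5m-1)\big)\chi(z_\ell^0)\Lambda(z_\ell^0).$$

For a list $\iota$ of digits $c_l$, let $\gamma_\iota=\prod_l\gamma(s_l-c_l)$. We evaluate the tables on the following *slot vectors*. The address slot of a group is $(\gamma_\iota)_\iota$, where $\iota$ runs over the digit lists of that group. The feature slot of $\mathcal T^0$ is $\chi(z_0)z_0$. The $t$-th feature slot of $\mathcal T^{\ell,c}$ is
$$\chi(z_\ell^c)\sum_{\text{labels }\iota}\gamma_\iota\,\varphi_{t,\iota}(z_\ell^c),$$
multiplied by $w_c(s_\ell)$ when $t=1$.

The integer translates of $\gamma$ have disjoint supports. Hence $\mathcal T^{\ell,c}$ evaluates to $w_c(s_\ell)\sum_\nu G_\nu\tilde\psi_{\nu,c}(z^c_\ell)$, where
$$\tilde\psi_{\nu,c}(z)=\chi(z)^J\,\mathcal T^{\ell,c}[\mathbf e_\nu,\varphi_{1,\iota(\nu)}(z),\dots,\varphi_{J,\iota(\nu)}(z)]$$
and $G_\nu$ is a product of powers of $\gamma(s_l-c_l)$ over the digits of $\nu$. At most one $G_\nu$ per level is nonzero. Call $\nu$ *active* if $G_\nu=1$. The root is always active.

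Set $U=\sum_{\ell=0}^h\lambda_\ell V_\ell$, where $\lambda_0=1$, $\lambda_\ell=m(Am)^\ell$ for $\ell\ge1$, and $A$ is a large constant. The term of level $0$ is
$$V_0=\tfrac12\|z_0-\bar a\|^2-\sum_\nu G_\nu\,\mathcal T^0[\mathbf e_\nu,\chi(z_0)z_0].$$
For $\ell\ge1$, we omit the index $\ell$ on variables, write $\hat z=z^1-z^0$, and set
$$\begin{aligned}V_\ell={}&\frac{(s+m)^2}{2m}-w_0(s)-\sum_\nu G_\nu\sum_{c=1}^mw_c(s)\tilde\psi_{\nu,c}(z^c)+\frac{m^{-10}}2\|z^0\|^2\\&+m^{-6}\Big(\frac12\|\hat z\|^2-\chi(\hat z/8)\langle\hat z,o_{\ell-1}\rangle\sum_{c=1}^m(-1)^{c+1}\gamma(s-c)\Big).\end{aligned}\tag{6}$$
We call the second line the *coupling*. The clock is pushed forward only while the registers in use hold the correct keys. Near $s=c$, the coupling adds the output of child $c$ to the old key, which produces the new key.

The next lemma says that the tables can be read accurately and have small norm.

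**Lemma 4.** With probability $1-o(1)$, the following hold.

(a) Every $\varphi_{t,\iota}$ is $2$-Lipschitz. For $\|z\|,\|z'\|\le2\rho$, the product $\langle\varphi_{t,\iota}(z),\varphi_{t,\iota}(z')\rangle$ is within $\mu_t/2$ of $\exp(-\frac12\|(z-z')_{\text{block }t}\|^2)$.

(b) Every $\tilde\psi_{\nu,c}$ is within $m^{-13}$ of $\psi_{\nu,c}$ on $\mathbb R^K$, in value and in gradient. For every leaf, $\mathcal T^0[\mathbf e_\nu,\cdot]$ is within $m^{-13}$ of $a_\nu-\bar a$.

(c) Every table of every $\mathcal T_i$ has norm at most $\sqrt n\,m^{\mathcal O(1)}$.

Stationary points reveal the root string, and learning that string is expensive. Let $\nabla_\ell$ denote the gradient in the variables of level $\ell$.

**Lemma 5.** On the event of Lemma 4, $U(0)-\inf U=\mathcal O(m^{h+2})$. Moreover, if $\|\nabla_\ell U(u)\|\le m^{-12}\lambda_\ell$ for all $\ell$, then $\|o_h-a_{\rm root}\|=\mathcal O(m^{-2})$.

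**Lemma 6.** Suppose an algorithm makes at most $nKm^{h-41}$ adaptive linear measurements, each of a single $\mathcal T_i$. Then its output is within Hamming distance $K/4$ of $\sigma_{\rm root}$ with probability $o(1)$.

It remains to implement $U$ within Assumption 1. A *reciprocal network* is a sequence of variables $v_l$, each defined by
$$v_l=\frac1{1+\mathrm it_l}\in\mathbb C\qquad\text{or}\qquad v_l=t_l\in\mathbb R.$$
Here $t_l$ is a real affine form in $u$ and the earlier variables. Let $\Psi(u)$ be the resulting vector $v$. For arbitrary $(u,v)$, define the residuals $\mathrm{res}_l=v_l(1+\mathrm it_l)-1$ or $\mathrm{res}_l=v_l-t_l$, respectively. The penalty $\Pi=\frac12\sum_l|\mathrm{res}_l|^2$ is a polynomial of degree at most four.

Write $U$ as $Q(u)+y_*(u)$ minus the table terms. Here $Q$ collects the quadratic terms, and $y_*$ collects the terms with $w_0$ and $o_{\ell-1}$. Neither depends on the tables.

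**Lemma 7.** Fix $C$, and assume Lemma 4(a). There is a reciprocal network, depending only on the features, in which designated variables approximate $y_*$ and all slot vectors within $d^{-C}$, in value and in derivative, for all $u$. Together with $u$, it has at most $d$ real variables.

**Lemma 8.** Let $H(v)$ have first and second derivatives bounded by $C_0$. Put $F_M=Q(u)+H(v)+M\Pi(u,v)$ and $F_\infty=Q+H\circ\Psi$. For all $C_1,\xi>0$ there is an $M$, depending only on the network and on $C_0,C_1,\xi$, such that $\inf F_M\ge\inf F_\infty-\xi$ and
$$\|\nabla F_M(u,v)\|\le C_1\ \Longrightarrow\ \big\|\nabla F_\infty(u)-\nabla_uF_M(u,v)-D\Psi(u)^\top\nabla_vF_M(u,v)\big\|\le\xi.$$

**Proof of Theorem 2.**

*The instance.* Give each variable a scale $\varrho$. Feature slots of level $\ell$ have scale $m^\ell$, and the address slot of group $g$ has scale $K^{g-1}$. All other variables, including $u$, have a sufficiently small positive scale. Let $S$ be the diagonal matrix of the scales.

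For a parameter $\mathsf w\ge1$, clip each slot variable by
$$y\mapsto\chi_1(\|y\|^2/Y^2)\,y,\qquad Y=m^3\max\{1,\mathsf w/\varrho\}.$$
The slot vectors of $U$ have norm $\mathcal O(m^2)$, so clipping has no effect near them. Let $H_i(v)$ be the variable for $y_*$ minus the tables of $\mathcal T_i$, weighted by $\lambda_\ell$ and evaluated on the clipped slot variables. Let $H$ be the average of the $H_i$. For a parameter $R>0$, define
$$x=RS\big((u,v)-(0,\Psi(0))\big),\qquad f_i(x)=\epsilon Rm^{15}\big(Q(u)+H_i(v)+M\Pi(u,v)\big),$$
and add unused coordinates to reach dimension $d$.

We choose $M$ last, by Lemma 8 and the bound in Lemma 4(c). Thus $M$ does not depend on the tables, and $f_i$ is a known affine function of $\mathcal T_i$. Every measurement of $f_i$ is therefore a linear measurement of $\mathcal T_i$.

From now on, assume the event of Lemma 4. Near the slot vectors, $H$ has first and second derivatives of size $d^{\mathcal O(1)}$. By Lemma 7, we may assume that $F_\infty$ is within $m^{-14}$ of $U$, in value and in gradient.

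*Stationary points.* If $\|\nabla f(x)\|\le\epsilon$, then $\nabla F_M=m^{-15}S\zeta$ with $\|\zeta\|\le1$. Only $\mathcal O(m)$ slot vectors depend on the variables of level $\ell$. Each has scale at most $m^\ell$ and derivative $\mathcal O(m)$. Lemma 8 with $\xi=m^{-14}$ now gives
$$\|\nabla_\ell U(u)\|\le m^{\ell-13}+2m^{-14}\le m^{-12}\lambda_\ell.$$
By Lemma 5, rounding $\sqrt Ko_h/m$ recovers all but $o(K)$ bits of $\sigma_{\rm root}$. By Lemma 6, an algorithm with at most $nKm^{h-41}$ measurements therefore succeeds with probability $o(1)$.

*Gap and smoothness.* Lemmas 5 and 8 give $f(0)-\inf f\le\epsilon Rm^{h+18}$. Since $p\ge4$, only the table terms contribute to $\nabla^{p+1}f_i$. The $l$-th derivative in $x$ of a clipped slot is $\mathcal O(Y(Y\varrho R)^{-l})$. Every slot of a table at level $\ell$ has scale at least $m^\ell$. The product rule and Lemma 4(c) yield
$$\|\nabla^{p+1}f_i\|\le\frac{\epsilon\sqrt n\,m^{\mathcal O(1)}}{R^p}\max_\ell\Gamma_\ell,\qquad\Gamma_\ell=\frac{m^\ell\max\{1,\mathsf w/m^\ell\}^{g+1}\prod_{g'>g}\max\{1,\mathsf w/K^{g'-1}\}}{\max\{\mathsf w,m^\ell\}^{p+1}},\tag{7}$$
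where $g=\lceil\ell/b\rceil$ and the product runs over the groups that are present. We use two choices of parameters.

*First choice.* Take $h=(p-1)b$, and take $R$ so small that Assumption 2 holds. Each table now has exactly $p$ slots, so $\Gamma_\ell\to0$ as $\mathsf w\to\infty$. Thus Assumption 1 holds for large $\mathsf w$. This gives the lower bound $nK^pm^{-41}$.

*Second choice.* Take $\mathsf w=K^{p-1}$. If $m^\ell\le\mathsf w$, then $\mathsf w/m^\ell\le K^{p-g'}$ for $1\le g'\le g$. Hence
$$\Gamma_\ell\le\mathsf w^{-p}\prod_{g'=1}^{p-1}K^{p-g'}=K^{-p(p-1)/2}.$$
If $m^\ell>\mathsf w$, then $\Gamma_\ell=m^{-\ell p}$, which satisfies the same bound. By (7), Assumption 1 holds with
$$R=m^{c_1}(\epsilon\sqrt n/L)^{1/p}K^{-(p-1)/2}$$
for some $c_1=c_1(p,\alpha)>0$.

Let $h$ be the largest integer with $\epsilon Rm^{h+18}\le\Delta$. Then $m^h\le d^\alpha K^p\le K^q$, so $h\le qb$. If $h<1$, the first choice gives a stronger bound than the one below. Otherwise we obtain the lower bound
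$$nKm^{h-41}\ge m^{-c_1-60}\,n^{1-\frac1{2p}}K^{\frac{p+1}2}T_\epsilon.$$

Finally, $K\ge d\,m^{-\mathcal O(1)}$ and $m\le d^{1/b}$. For $b$ large in terms of $p$, $\alpha$ and $\delta$, the better of the two bounds exceeds the count in Theorem 2. Averaging over the random instances that satisfy Lemma 4 gives the required instance. ∎

## Appendix B. Proof of Lemmas

### A. Lemmas for the stochastic trust-region method

**Proof of Lemma 1.** Newton's forward difference formula recovers a polynomial of degree at most $k-j$ from the given points. Each entry of its derivative of order $l-j$ at $x$ is a linear combination of the data, with total weight at most $d^{\mathcal O(1)}\tau^{j-l}$. The data differ from the Taylor polynomial of $\nabla^je$ by $\mathcal O(L'\tau^{k+1-j})+\xi$. The claim follows because each tensor has at most $d^p$ entries. Symmetrizing does not increase the error. ∎

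**Proof of Lemma 2.** We use induction on $t$. The tensor $\nabla^pe_i$ is always $L$-Lipschitz. If the claimed bounds hold at a point, then $\nabla^ke_i$ is $2E_{k+1}$-Lipschitz within distance $r$ of it. This follows from Taylor's theorem and $rE_{l+1}\le E_l/2$.

In units where $\epsilon=r=1$, the numbers $E_l$ and $\eta$ lie in $[(nd)^{-\mathcal O(1)},1]$. Apply Lemma 1 with $\tau$ a sufficiently small power of $nd$, and then take $c$ large in Assumption 3. This implements (4) and $g_i$ at the stated cost. For $j=2$, the gradient is queried directly. The first refresh has order $p$, so it uses only the constant $L$.

For the bounds in iteration $t$, use downward induction on $k$. Since the last refresh of order at least $k$, the path has length at most $n_0P_kr$. Later refreshes have changed neither $\nabla^ke_i$ nor any higher derivative. Thus $\|\nabla^ke_i\|\le E_k/2+n_0P_krE_{k+1}=E_k$. ∎

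**Proof of Lemma 3.** Between two refreshes, the initial error and the errors of $g_i$ contribute at most $(2n_0+1)\eta=E_2r$. The remaining error is a martingale with at most $n_0|\mathcal S|$ increments. By Lemma 2, each has norm at most $2E_2r/|\mathcal S|$.

A martingale in a Hilbert space with increments bounded by $b_l$ ever reaches norm $z$ with probability at most $2\exp(-z^2/(2\sum b_l^2))$ [25, Theorem 3.5]. For $z=E_2r$, this is at most $2e^{-|\mathcal S|/(8n_0)}\le\delta_0/T$. A union bound over the refreshes completes the proof. ∎

### B. Lemmas for the lower bound

**Proof of Lemma 4.** We use Gaussian norm bounds, nets, and the Hoeffding and Bernstein inequalities [27]. Bernstein's inequality is used in the following form. If the $\xi_l$ are independent and centered, with sub-exponential norm at most $s$, then with probability at least $1-2e^{-z}$,
$$\Big|\sum_lx_l\xi_l\Big|\le Cs\big(\|x\|_2\sqrt z+\|x\|_\infty z\big).\tag{8}$$

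Let $\Omega_t$ have rows $\omega_{t,a}$. With probability $1-o(1)$, we have $\|\Omega_t\|\le2\sqrt{D_t}$, all entries are at most $\log d$ in absolute value, and $\|\omega_{t,a}\|^2\ge K_t/2$. The first bound makes the features $2$-Lipschitz.

For (a) and (b), there are $d^{\mathcal O(1)}$ functions to control on a ball of radius $4\rho$. With probability $1-o(1)$, they and their directional derivatives are $d^{\mathcal O(1)}$-Lipschitz in the point and the direction. By a net argument, it suffices to treat one point and one unit direction, with failure probability $e^{-CK\log d}$.

(a) The inner product is the average of the $D_t$ independent variables $\cos\langle\omega_{t,a},z-z'\rangle$, whose mean is the stated Gaussian. These variables and their directional derivatives are sub-Gaussian. The error in value and in derivative is $\mathcal O(\sqrt{K\log d/D_t})\le\mu_t/2$.

(b) For $\|z\|\le2\rho$, split the contraction defining $\tilde\psi_{\nu,c}$ into three parts, and bound each in value and in derivative.

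- The term of $\nu$ is within $\mathcal O(m^{-49})$ of $\psi_{\nu,c}$, by the proof of (a).
- The Gaussian noise contributes $\mathcal O(\sqrt{K\log d}/\beta)\le m^{-14}$.
- At most $K$ other nodes share the address of $\nu$. Condition on the frequencies, the secrets and the phases of $\iota(\nu)$. The features of the other nodes then have independent uniform phases. Their inner products with a fixed vector of norm at most $2$ are bounded and centered, with sub-Gaussian norm $\mathcal O(D_t^{-1/2})$. Since $J\ge2$, each product is centered with sub-exponential norm $\mathcal O(m^{-100}/K)$. By (8), the sum is at most $m^{-99}$.

The factor $\chi^J$ differs from $1$ only where $\psi_{\nu,c}$ and its gradient are exponentially small in $m$. For the leaves, the noise has norm at most $2\sqrt K/\beta$. This proves (b).

(c) Each Gaussian table has norm $\mathcal O(\sqrt{D_1})$, simultaneously for the $n\le d^\alpha$ components. The entries of $X^0$ are independent signs times $m/(2\sqrt K)$, so $\|X^0\|=\mathcal O(m)$.

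For $X^{\ell,c}$, fix the features and a unit vector $y$. Regard $Z=\langle y,\varphi_{t,\iota}(k_{\nu,c})\rangle$ as a function of block $t$ of the uniform string $\sigma_{\nu c}$, with the strings of the other children fixed. Its mean is $e^{-\Omega(m^2)}$ in absolute value, because
$$\prod_l\Big|\cos\frac{m(\omega_{t,a})_l}{2\sqrt K}\Big|\le\exp\Big(-\frac{m^2\|\omega_{t,a}\|^2}{8K}\Big).$$
A second-order expansion shows that the squared changes of $Z$ under single bit flips sum to at most
$$\frac{2m^2\|\Omega_t\|^2}{KD_t}+\frac{2m^4\log^4d}K\le\frac{m^5}K.$$
If this sum is at most $s$ everywhere on the cube, then $\Pr(|Z-\mathbb EZ|>z)\le2e^{-z^2/s}$ [26, Theorem 5.3].

The $J$ factors of a node depend on different blocks, so they are independent given the other children. Their product therefore has mean $e^{-\Omega(m^2)}$ and sub-exponential norm at most $m^7/K$. Different nodes of a level are independent.

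Unit vectors in the address slots give coefficients with $\|x\|_\infty\le1$ and $\|x\|_2\le\sqrt K$. Apply (8) with $z=CD_1$, and take a union bound over nets in all slots. This gives $\|X^{\ell,c}\|=\mathcal O(m^7D_1/K)=m^{\mathcal O(1)}$. ∎

**Proof of Lemma 5.** We have $V_0\ge-\mathcal O(m^2)$ and $V_0(0)=\mathcal O(m^2)$. For $\ell\ge1$, we have $V_\ell\ge-\mathcal O(m)$ and $V_\ell(0)=\mathcal O(m)$. This gives the bound on the gap.

For the second claim, divide all derivatives at level $\ell$ by $\lambda_\ell$. We show by induction on $\ell$ that
$$\nu\text{ is active at level }\ell\quad\Longrightarrow\quad\|o_\ell-a_\nu\|=\mathcal O(m^{-2}).\tag{9}$$

*Step 1: the level above.* Among the higher terms, only $V_{\ell+1}$ depends on level $\ell$, and it does so through $o_\ell$. Its gradient in $o_\ell$ is $\mathcal O(m^{-4})$. The derivative of $o_\ell$ is $\mathcal O(1)$ in the register and $\mathcal O(m)$ in the clock. Hence the level above contributes $\mathcal O(m^{-2})$. For $\ell\ge1$, this contribution vanishes when $s_\ell\le m+\frac34$.

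*Step 2: level zero.* The gradient in $z_0$ is $z_0+\mathcal O(m)$. Thus $\|z_0\|=\mathcal O(m)$, and $\chi=1$ nearby. If a leaf $\nu$ is active, the gradient is $z_0-a_\nu+\mathcal O(m^{-2})$. Now (5) gives (9) for $\ell=0$.

Let $\ell\ge1$, and let $\nu$ be active. Lower levels depend on level $\ell$ only through the clock gates. Their table terms have size $\mathcal O(m)$, or $\mathcal O(m^2)$ at level zero. By the choice of the $\lambda_\ell$, they contribute at most $C/A+o(1)$ to the clock derivative, with $C$ independent of $A$. We fix $A$ so that this is at most $1/4$.

*Step 3: boundedness.* The gradient of the coupling in $\hat z$ is $m^{-6}(\hat z+\mathcal O(m))$. A register of norm greater than $2\rho$ receives no contribution from the tables or from the level above.

- If both registers are this large, their gradients sum to $m^{-10}z^0$. This contradicts the hypothesis.
- If only $z^1$ is this large, then $\|\hat z\|=\mathcal O(m)$.
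- If only $z^0$ is this large, then $(1+m^{-4})z^0=z^1+\mathcal O(m)$.

So both norms are at most $3\rho$, and the cutoff in the coupling equals $1$ nearby. The coupling then contributes $\mathcal O(m^{-4})$ to the register gradients and $o(1)$ to the clock derivative.

Write $\psi_0=1$, and $\psi_c=\psi_{\nu,c}(z^c)$ for $c\ge1$. The clock derivative gives
$$\Big|1+\frac sm-\sum_{c=0}^mw_c'(s)\psi_c\Big|\le\frac13.\tag{10}$$
Outside $[-7m,4m]$, the sum has absolute value at most $4$, which contradicts (10). Hence $s\in[-7m,4m]$. There, $\sum_cw_c\ge m$ and $\sum_cw_c'=4$.

*Step 4: the main register.* Some $c$ has $\pi_c(s)\ge\frac12$, so $w_c\ge m/2$. If $c\ge1$, the gradient in $z^c$ gives $\psi_c\|z^c-k_{\nu,c}\|=\mathcal O(m^{-3})$. Therefore
$$\|z^c-k_{\nu,c}\|=\mathcal O(m^{-3})\qquad\text{or}\qquad\psi_c=\mathcal O(m^{-3}).\tag{11}$$

*Step 5: the two registers agree.* Two weights are present only when $|s-c|\le\frac14$ for some $c\in[m]$. In that case the child $\nu c$ is active, and the level above contributes nothing.

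Put $e=z^c-k_{\nu,c}$ and $e'=z^{c-1}-k_{\nu,c-1}$. By induction, the gradient of the coupling in $e$ is $m^{-6}(e-e'+\mathcal O(m^{-2}))$. Its gradient in $e'$ is the negative of this. Up to $\mathcal O(m^{-12})$, the tables add nonnegative multiples of $e$ and $e'$, respectively. The term in $\|z^0\|^2$ adds $\mathcal O(m^{-8})$.

If $\|e\|\ge\|e'\|$, then $\langle e,e-e'\rangle\ge0$. Pairing the gradient in $e$ with $e-e'$ gives $\|e-e'\|=\mathcal O(m^{-2})$. The other case is symmetric.

When $c=1$, we have $e'=z^0$. Adding the two gradients gives $m^{-10}e'+w_1\psi_1e=\mathcal O(m^{-12})$. Thus $(m^{-10}+w_1\psi_1)\|e\|=\mathcal O(m^{-12})$, and so $\|e\|=\mathcal O(m^{-2})$.

*Step 6: the clock.* By Steps 4 and 5, all $\psi_c$ that occur in (10) equal $\bar\psi+\mathcal O(m^{-2})$ for a common $\bar\psi\in\{0,1\}$. Moreover, $\bar\psi=1$ if $s\le\frac54$. Since $w_c'=\mathcal O(m)$, (10) gives $|1+s/m-4\bar\psi|\le\frac12$.

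This excludes $\bar\psi=0$, so $s/m\in[\frac52,\frac72]$. In this range only $w_m$ is present, and the clock gate in $o_\ell$ equals $1$. By (11), $\|z^0-k_{\nu,m}\|=\mathcal O(m^{-3})$. Now (5) gives (9). ∎

**Proof of Lemma 6.** Fix the random seed of the algorithm, and fix features that satisfy Lemma 4(a).

*Step 1: normal form.* Orthonormalize the measurements within each component. A redundant measurement is replaced by an independent Gaussian. By rotational invariance, the observations become
$$Y_l=\beta\langle B_l,X\rangle+\xi_l,\qquad l\le N:=\lfloor nKm^{h-41}\rfloor.$$
Here the $\xi_l$ are independent standard Gaussians, and $B_l$ is determined by $Y_{<l}$. The nonzero vectors $\sqrt nB_l$ of each component are orthonormal. Hence
$$\mathbf P=\sum_lB_lB_l^\top\preceq I,\qquad\operatorname{tr}\mathbf P\le Km^{h-41}.$$

*Step 2: a lightly measured path.* A *cell* is the coordinate subspace of one table with one fixed address. Call a run *light for a leaf* if, for each node on the path from that leaf to the root, every cell of that node's level and address carries trace at most $K^{g+1}m^{-40}$. Here $g=\lceil\ell/b\rceil$ for the level $\ell$ of the node.

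Level $\ell$ has at least $m^h/K^g$ addresses. By Markov's inequality, every run is light for all but a fraction $(h+1)/m$ of the leaves. It therefore suffices to fix a leaf and to show that a run is both successful and light for it with probability $o(1)$.

Modify the algorithm to set $B_l=0$ from the first time lightness would fail. Condition on all other leaf strings, and subtract the known part of each observation. Let $\sigma$ be the remaining string. The unknown signal is $a'_\sigma+X_\sigma$, where $a'_\sigma$ lies in the cell of the leaf and has norm $m/2$. The vector $X_\sigma$ is a sum of at most $hm$ rank-one terms.

Each key in these terms is a fixed vector plus $m/\sqrt K$ times the XOR of $\sigma$ with a fixed string. Similarly, $\sigma_{\rm root}$ is the XOR of $\sigma$ with a fixed string.

*Step 3: a fixed operator misses the signal.* We claim that, for every fixed light $\mathbf P$,
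$$\Pr_\sigma\big(\langle X_\sigma,\mathbf PX_\sigma\rangle>m^{-31}\big)\le e^{-\Omega(K)}.\tag{12}$$
Consider one rank-one term, with feature vectors $\varphi_1,\dots,\varphi_J$. They are independent, because $\varphi_t$ depends only on block $t$ of $\sigma$. By Lemma 4(a), two blocks at Hamming distance at least $K_t/4$ give features whose inner product is at most $\mu_t$ in absolute value.

Fix a unit vector $y$. Among the blocks with $\langle y,\varphi_t\rangle^2\ge4\mu_t$, take a maximal $K_t/4$-separated set, of size $Z$. Its Gram matrix has norm at most $1+Z\mu_t$. Hence $4Z\mu_t\le1+Z\mu_t$, so $Z\le1/\mu_t$. A Hamming ball of radius $K_t/4$ has probability at most $e^{-K_t/8}$. Therefore
$$\Pr\big(\langle y,\varphi_t\rangle^2\ge4\mu_t\big)\le\mu_t^{-1}e^{-K_t/8}.$$

Now let $0\preceq\mathbf M\preceq I$. Its eigenvalues above $32\operatorname{tr}\mathbf M/K_t$ span at most $K_t/32$ dimensions. The unit sphere of that subspace has a $\frac12$-net of size at most $5^{K_t/32}\le e^{K_t/16}$. Thus, except with probability $\mu_t^{-1}e^{-K_t/16}$,
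$$\langle\varphi_t,\mathbf M\varphi_t\rangle\le32\operatorname{tr}\mathbf M/K_t+16\mu_t.\tag{13}$$

Compress $\mathbf P$ to the cell of the term. Let $x_t$ be the number obtained by contracting its first $t$ slots with $\varphi_1,\dots,\varphi_t$ on both sides, and taking the normalized trace over the other slots. Then $x_t=\langle\varphi_t,\mathbf M\varphi_t\rangle$, where $0\preceq\mathbf M\preceq I$ is independent of $\varphi_t$ and $\operatorname{tr}\mathbf M=2D_tx_{t-1}$. Iterating (13) gives
$$x_J\le K^Jm^{-40}\prod_t\frac{32}{K_t}+16\sum_t\mu_t\prod_{t'>t}\frac{64D_{t'}}{K_{t'}}=\mathcal O(m^{-40}).$$
The last step uses $\sum_{t'>t}\kappa_{t'}\le(\kappa_t-100)/3$. Summing over the terms gives $\langle X_\sigma,\mathbf PX_\sigma\rangle=\mathcal O(m^{-38})$, which proves (12).

*Step 4: change of measure.* Let $\mathbb P_\sigma$ be the true law of the observations. Let $\mathbb Q$ be their law when $\beta(a'_\sigma+X_\sigma)$ is replaced by a vector drawn from $\mathcal N(0,m^{33}I)$ in the cell of the leaf. The law $\mathbb Q$ does not depend on $\sigma$.

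Let $\tau\le N$ be the largest time with $\sum_{l\le\tau}\langle B_l,X_\sigma\rangle^2\le m^{-31}$. For fixed $\sigma$, this is a stopping time, because $B_l$ is determined by $Y_{<l}$. Let $\mathcal E_\sigma$ be the event that $\tau<N$ or the algorithm succeeds. This event is determined at time $\tau$. By (12) and the bound on Hamming balls,
$$\mathbb E_\sigma\mathbb Q(\mathcal E_\sigma)\le e^{-\Omega(K)}.\tag{14}$$

For a signal $\zeta$, the stopped log-likelihood is
$$\mathcal L(\zeta)=\sum_{l\le\tau}\Big(\langle B_l,\zeta\rangle Y_l-\tfrac12\langle B_l,\zeta\rangle^2\Big).$$
Shift the Gaussian in the definition of $\mathbb Q$ by $\beta a'_\sigma$, and apply Jensen's inequality. The cell of the leaf carries trace at most $Km^{-40}$, so
$$\log\mathbb E_\zeta e^{\mathcal L(\zeta)}\ge\mathcal L(\beta a'_\sigma)-\frac{m^{33}Km^{-40}}2-\frac{\beta^2\|a_\sigma'\|^2}{2m^{33}}=\mathcal L(\beta a'_\sigma)-\mathcal O(K/m).$$
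Under $\mathbb P_\sigma$, the mean of $\mathcal L(\beta a'_\sigma+\beta X_\sigma)-\mathcal L(\beta a'_\sigma)$ is
$$\frac{\beta^2}2\,\mathbb E\sum_{l\le\tau}\langle B_l,X_\sigma\rangle^2\le\frac K{2m}.$$
Hence the relative entropy of $\mathbb P_\sigma$ with respect to $\mathbb Q$, up to time $\tau$, is $\mathcal O(K/m)$. The data processing inequality for the event $\mathcal E_\sigma$, together with (14), gives
$$\mathbb E_\sigma\mathbb P_\sigma(\mathcal E_\sigma)\le\frac{\mathcal O(K/m)+\log2}{\Omega(K)}=o(1).\qquad\blacksquare$$

**Proof of Lemma 7.** We first compute the required maps exactly. We use affine maps, and unary gates from a fixed finite subset of $C_c^\infty(\mathbb R)$.

- A product of two quantities bounded by $d^{\mathcal O(1)}$ is a rescaled difference of squares. It needs a gate equal to $t^2$ on $[-2,2]$.
- The cutoff is $\chi(z)=\chi_1(\sum_l\varsigma(z_l/\rho))$. Here $\varsigma(t)=t^2$ on $[-2,2]$, $\varsigma\ge4$ elsewhere, and $\varsigma$ is a constant plus a gate. A coordinate that is multiplied by a cutoff may first be truncated by a rescaled gate.
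- On the support of $\varpi(s/m)$, each $\pi_c$ is a sum of $\mathcal O(m)$ translates of the gate $\theta(s)-\theta(s-1)$. So is the clock gate in $o_\ell$.
- Sines and cosines matter only where a cutoff is nonzero, and there their arguments are at most $d^{\mathcal O(1)}$. They are computed from a small argument by $\mathcal O(\log d)$ applications of $t\mapsto2t^2-1$.

The sums $\sum_\iota\gamma_\iota e^{\mathrm i\vartheta_{t,a,\iota}}$ are affine in at most $K$ products $\gamma_\iota$. The circuit therefore has $\mathcal O(mD_1\log d)$ gates. Along any path, $\mathcal O(1)$ stages amplify errors by $d^{\mathcal O(1)}$, and $\mathcal O(\log d)$ stages amplify them by a constant. It thus suffices to approximate each gate in $C^1(\mathbb R)$ to an arbitrarily high fixed power of $1/d$.

One reciprocal variable computes $\zeta=\frac2{1+\mathrm it}-1$, which lies on the unit circle and satisfies $|d\zeta/dt|\le2$. A gate is a smooth function of $\zeta$ on the circle, since it vanishes near $\zeta=-1$. Its Fourier sum of degree $m$ has $C^1$ error $\mathcal O(m^{-C'})$ for every fixed $C'$.

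This sum needs $\mathcal O(m)$ squares of bounded real numbers. One reciprocal variable approximates each square arbitrarily well in $C^1$, because
$$\tau^{-2}\Big(1-\operatorname{Re}\frac1{1+\mathrm i\tau t}\Big)=\frac{t^2}{1+\tau^2t^2}\to t^2\qquad(\tau\to0).$$
The total number of variables is $\mathcal O(m^2D_1\log d)\le Km^{\kappa_1+4}\le d$. ∎

**Proof of Lemma 8.** Freeze the residuals. Then $v=\Psi_{\rm res}(u)$, where the variables are computed by $v_l=(1+\mathrm{res}_l)/(1+\mathrm it_l)$ or $v_l=t_l+\mathrm{res}_l$. The function $1/(1+\mathrm it)$ and its derivatives are bounded. Induction on $l$ gives $\|\Psi_{\rm res}(u)-\Psi(u)\|\le C\|\mathrm{res}\|$. It also gives $\Psi_{\rm res}\to\Psi$ in $C^1$, uniformly in $u$, as $\mathrm{res}\to0$, and shows that $D\Psi$ is bounded.

It follows that
$$F_M\ge F_\infty(u)-C\|\mathrm{res}\|+\tfrac M2\|\mathrm{res}\|^2\ge\inf F_\infty-\tfrac{C^2}{2M},$$
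which proves the first claim.

Now suppose $\|\nabla F_M\|\le C_1$ and $M\ge1$. The gradient of $\frac M2|\mathrm{res}_l|^2$ in $v_l$ has norm at least $M|\mathrm{res}_l|$. Its derivative in $t_l$ is at most $M|\mathrm{res}_l|(1+|\mathrm{res}_l|)$ in absolute value, because $|v_l|\le1+|\mathrm{res}_l|$ for a reciprocal variable. The gradient in $v_l$ therefore gives
$$M|\mathrm{res}_l|\le C_0+C_1+C\sum_{l'>l}M|\mathrm{res}_{l'}|\,(1+|\mathrm{res}_{l'}|).$$
Downward induction on $l$ shows that $\|\mathrm{res}\|\le C'/M$, where $C'$ is independent of $M$ and of the point.

The penalty is constant along the graph of $\Psi_{\rm res}$. Hence
$$\nabla(Q+H\circ\Psi_{\rm res})(u)=\nabla_uF_M+D\Psi_{\rm res}(u)^\top\nabla_vF_M.$$
The second claim follows by taking $M$ large. ∎
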